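\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\M{\mathbb{M}}
\def\F{\mathbb{F}}\def\G{\mathbb{G}}
\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cH{\mathcal{H}}\def\cD{\mathcal{D}}\def\cU{\mathcal{U}}
\def\sC{\mathscr{C}}\def\sY{\mathscr{Y}}
\def\f{\varphi}\def\e{\varepsilon}\def\vt{\vartheta}\def\1{\mathbf{1}}
\def\supp{\operatorname{supp}}

\begin{document}
\title{\bf The Equilibrium Density of a Limit Order Book\\ under Price Priority}
\author{Claude}
\date{Autonomous unpublished manuscript}
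\maketitle

\begin{abstract}
In this paper we derive the shape of a limit order book (LOB) from a dynamic Bertrand game. Sellers with private, path-dependent waiting costs post whole supply schedules and are served by price priority. Buyers are price sensitive and may be informed. We assume that their inverse demand is convex, with an additive shock that has bounded hazard rate and reaches low enough prices, that adverse selection is not too strong, and that waiting costs are Lipschitz in mean. The costs need not be convex and the model need not be Markovian. We prove that the mean-field game has exactly one atomless equilibrium book. This book has a density, which we express through a subgradient of the value function of a mean-field control problem, and we determine the shapes it can take. On a finite horizon with bounded order intensity there is no other equilibrium book. In that case the price and volume curves of all open-loop $\e$-Nash equilibria of the $N$-seller game, with ties and randomization allowed, converge to those of this book, with mean square error at most $(\e+N^{-1/2})^{1-o(1)}$.
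\end{abstract}

\noindent{\bf Keywords.} Limit order book, equilibrium density, price priority, Bertrand games, mean-field games with common noise, monotone operators.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A16, 91B54, 91G15, 47H05.

\section{Introduction}

The cost of trading in an order-driven market is determined by the shape of the limit order book (LOB). Most work on optimal execution takes this shape as an input, whereas an equilibrium theory should produce it. Following Ro\c su \cite{Rosu}, Ma, Wang and Zhang \cite{MWZ} obtained the frontier and the density of the book from a given expected utility function of the sellers. Ma and Noh \cite{MN} proposed to derive that function from a Bertrand game among many sellers. They computed the limit of a static linear game, and took a mean-field control problem with reflected jump dynamics as the limit of the dynamic game. This last passage is not proved there, and competition enters through smooth demand functions instead of the matching rule of an exchange. Three questions therefore remain. Does dynamic competition determine a book? Does the book have a density? Is it the limit of the Nash equilibria?

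In this paper we answer these questions for a game that uses the matching rule itself: cheaper orders are filled first, each at its own price, and ties are rationed pro rata. The sellers interact only through this rule. Their waiting costs may depend on private noise and on the whole history of their sales. In particular, their holdings may follow reflected jump equations with state-dependent intensity, as in \cite{MN}, though without dependence on the law. We require costs that are Lipschitz in mean, a convex inverse demand, and buyers' choke prices that reach low enough and have at least exponential tails, net of adverse selection (Assumptions \ref{A1} and \ref{A2}). Under these conditions we prove the following.

(a) On any horizon, the mean-field game has a unique atomless equilibrium book, and this book has a density. Each limit price is a tail expectation of the adverse selection cost plus a subgradient of the value function of a mean-field control problem.

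(b) Along the book, the price net of adverse selection is a concave function of the reciprocal of the fill probability. More precisely, the dynamic book has at each moment a shape that one-period sellers with constant reservation values could produce, and every such shape occurs.

(c) On a finite horizon with bounded order intensity, or under sufficiently strong discounting, there is no other equilibrium book, and the books of all approximate open-loop Nash equilibria converge to it at an explicit rate. No symmetry or regularity is imposed on the strategies.

We note that the static theory is well developed. The tail expectation rule is due to Glosten \cite{Glo}. Oligopolies are studied in \cite{BB,BMR,HMS}, and equilibria or approximate equilibria approaching Glosten's book are constructed in \cite{AMS,BG,BMR}. The multi-period model of \cite{CLL} imposes zero profit in each period. Among dynamic models with inventories or waiting costs, \cite{Rosu} has identical sellers and price-insensitive orders, and \cite{DP} extends the price posting model of Prescott \cite{Pre} to several periods. The games in \cite{BN,CS,GJ} divide the order flow by a prescribed function of the quotes. The closest works are those of Gayduk and Nadtochiy \cite{GN1,GN2}, who combine price priority with an elastic random demand. They construct equilibria in particular discrete time models, and in continuous time up to the first trade. Their agents may hold different beliefs and send market orders, which ours may not. To our knowledge, existence, uniqueness and convergence have not been obtained before for a multi-period book with elastic demand and general heterogeneous costs.

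The proof rests on two observations. The first is that if an order is labeled by its fill probability instead of its price, then price priority is monotone in the sense of Lasry and Lions \cite{LL}, whatever the sellers' costs. The integration by parts behind this appears, for rank-based rewards, in Bayraktar and Zhang \cite[Remark 3.4]{BZ}. With the method of Minty \cite{Minty} and Debrunner and Flor \cite{DF}, it solves a relaxed game. But the relaxed game is not the Bertrand game. Its prices need not increase with depth, and in a true book the fill probabilities inside a tie cannot be chosen.

The second observation deals with both difficulties. A seller can act, now and in the future, as if the size of one market order had been drawn again from an interval containing it. This leaves her expected cost unchanged. By monotonicity it does not lower the sellers' average future revenue, and it replaces the present revenue by its concave envelope, much as in Myerson's ironing \cite{Mye}. This gives (b), then the density, and finally a recursion that rules out ties. For traders who submit one order and have a fixed private value, a restriction of the type (b) is due to Hollifield, Miller and Sand\aa s \cite{HMSa}.

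The rest of the paper runs as follows. In \S2 we formulate the game, and in \S3 we analyze a single book. In \S4 we solve the relaxed game. In \S5 we construct the equilibrium density, and in \S6 we prove convergence and uniqueness. In \S7 we return to the control problem of \cite{MN}.

\section{Preliminaries}

\subsection{The market}

We work in event time, so that $n=1,2,\dots$ labels the market buy orders. Limit orders can be revised at no cost, so only the quotes standing at the arrival times matter. Let $\Omega^0,\Omega^1$ be standard Borel probability spaces, and give
$$\Omega=\Omega^0\times[0,1)^{\N}\times(\Omega^1\times[0,1])^{\N}$$
the product measure. The coordinates are the market noise $\omega^0$, uniform variables $U_1,U_2,\dots$, and, for each seller $i\ge1$, a private noise $\omega^i$ and a uniform variable $\zeta^i$ with which she can randomize.

Let $\{\cE^0_n\}$ and $\{\cE_n\}$ be filtrations on $\Omega^0$ and $\Omega^0\times\Omega^1$, with $\cE^0_n\subset\cE_n\subset\cE^0_n\otimes\mathscr B(\Omega^1)$. For $i\ge1$, let $\cE^i_n$ be generated by $\zeta^i$ and the copy of $\cE_n$ on the coordinates $(\omega^0,\omega^i)$. Put $\cU_n=\sigma(U_1,\dots,U_{n-1})$ and $\cF^i_n=\cE^i_n\vee\cU_n$ for $i\ge0$. Thus $\F^0=\{\cF^0_n\}$ is the public information, and $\F^i$ adds the private information of seller $i$. We do not complete these $\sigma$-fields.

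All prices are measured from the mid price. The $n$-th buyer has {\it choke price} $a_n(U_n)$. After buying $x$ shares he will pay at most $a_n(U_n)-\f_n(x)$ for the next one. His order reveals a change $\psi_n(U_n)$ in the value of the asset, so a share sold to him at price $l$ gains $l-\psi_n(U_n)$. This gain is discounted by $\beta_n\in[0,1]$. The data $(\beta_n,a_n,\f_n,\psi_n)$ are $\cE^0_n$-measurable. We write
$$\bar\psi_n(u)=\frac1{1-u}\int_u^1\psi_n(v)dv,\qquad \alpha_n=a_n-\bar\psi_n,\qquad B_n=\sum_{k>n}\E\beta_k .$$
If seller $i$ sells $z_n\in[0,1]$ shares to the $n$-th buyer, $n\ge1$, her total {\it waiting cost} is $\Phi(\omega^0,\omega^i,z)$. The following assumptions are in force throughout.

\begin{assum}\label{A1}
$B_0<\infty$, and there are constants $\gamma,L>0$ such that, for all $n$ and $\omega^0$:

(i) $\f_n\in C^1[0,1]$ is concave, $\f_n(0)=0$, and $\gamma\le\f_n'\le L$;

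(ii) $a_n\in C^1[0,1)$, $\psi_n\in C[0,1)$ is non-decreasing, and $|a_n(0)|+|\psi_n(0)|+\int_0^1(|a_n|+|\psi_n|)du\le L$;

(iii) $(1-u)\alpha_n'(u)\ge\gamma$ on $[0,1)$.
\end{assum}

\begin{assum}\label{A2}
$\Phi$ is measurable, and $|\Phi|$ is bounded by an integrable function of $(\omega^0,\omega^1)$. There is a constant $\Lambda\ge0$ such that:

(i) whenever $z_n,z_n'$ are $\cF^1_n\vee\sigma(U_n)$-measurable for all $n$,
$$\E|\Phi(\omega^0,\omega^1,z)-\Phi(\omega^0,\omega^1,z')|\le\Lambda\,\E\sum_n\beta_n|z_n-z_n'|;$$

(ii) $\alpha_n(0)\le-\Lambda$ for all $n$ and $\omega^0$.
\end{assum}

\begin{rem}
(i) Linear demand is the case of linear $\f_n$. When $\psi_n=0$, Assumption \ref{A1}-(iii) says that the choke price has bounded hazard rate. This admits exponential and Pareto tails, but not Gaussian ones. Assumption \ref{A2}-(ii) says that the least eager buyer is not worth serving. An example is $a_n(u)=-k-\log(1-u)$ and $\psi_n=\delta a_n$, with $0\le\delta<1$ and $k$ large.

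(ii) Since $\bar\psi_n$ is non-decreasing, and $a_n,\psi_n$ are monotone and integrable, we have
\begin{equation}\label{basic}
(1-u)a_n'\ge\gamma,\qquad(1-u)(|a_n|\vee|\psi_n|)\le L,\qquad\lim_{u\uparrow1}(1-u)\alpha_n(u)=0 .
\end{equation}
In particular $a_n$ maps $[0,1)$ onto $[a_n(0),\infty)$. We denote its inverse by $F_n$.

(iii) The letter $C$ denotes constants that depend only on $\gamma,L,\Lambda,B_0$. \qed
\end{rem}

\begin{eg}[Reflected jump dynamics]\label{ex}
Let $\omega^0$ carry a continuous factor process $X$ and order arrival times $\tau_n$, with intensity at most $\bar\lambda$. Put $\beta_n=e^{-\rho\tau_n}\1_{\{\tau_n\le T\}}$, where $\rho\ge0$ and $T\le\infty$. Let $\omega^1$ carry a holding $Q_0\ge0$ and an independent Poisson random measure $\mathcal N$ with mean measure $dr\,\nu(de)\,dv$, where $\nu$ is finite. Let $\cE^0_n$ and $\cE_n$ record $\tau_n$ and the histories before $\tau_n$. The seller's holding and cost are
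\begin{align*}
Q_t&=Q_0+\int_0^t\!\!\int h(X_r,Q_{r-},e)\1_{[0,\lambda(X_r,Q_{r-})]}(v)\,\mathcal N(dr\,de\,dv)-\sum_{\tau_n\le t}z_n+K_t,\\
\Phi&=\int_0^Te^{-\rho t}\big[w(X_t,Q_t)dt+\kappa\,dK_t\big],\qquad K_t=\sum_{\tau_n\le t}(Q_{\tau_n-}-z_n)^- .
\end{align*}
Here $h,\lambda\ge0$ and $w$ are bounded and uniformly Lipschitz in $Q$. The reflecting process $K$ counts the shares that must be bought in, at the penalty $\kappa$.

Take two sales sequences and put $D=Q-Q'$. At $\tau_n$ we have $|D_{\tau_n}|+|\Delta K_{\tau_n}-\Delta K'_{\tau_n}|\le|D_{\tau_n-}|+|z_n-z_n'|$. The jumps of $\mathcal N$ raise $|D|$ at a mean rate of at most $\ell|D|$, for a constant $\ell$. Hence, for $t\le T$,
$$\E\Big[e^{-\rho t}|D_t|+(\rho-\ell)\int_0^te^{-\rho r}|D_r|dr+\int_0^te^{-\rho r}|d(K-K')_r|\Big]\le\E\sum_n\beta_n|z_n-z_n'|.$$
So Assumption \ref{A2}-(i) holds if $\rho>\ell$, and by Gronwall's inequality also if $T<\infty$. Note that $\Phi$ need be neither convex nor continuous in $z$. \qed
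\end{eg}

\subsection{Problem formulation}

A {\it schedule} at date $n$ is a non-decreasing right-continuous function $s:\R\to[0,1]$ with $s(a_n(0))=0$. The number $s(l)$ is the quantity offered at prices up to $l$. A {\it book} $S$ is a function of the same kind. Pro rata rationing amounts to spreading an order at price $l$ uniformly over the positions $\theta\in[0,1]$ in the queue at $l$. The share $(l,\theta)$ is sold if and only if $U_n$ is at least its {\it threshold}
\begin{equation}\label{thr}
t^S_n(l,\theta)=F_n\big(l+\f_n(S(l-)+\theta\Delta S(l))\big).
\end{equation}
For sequences $s=\{s_n\}$ of random schedules and $S=\{S_n\}$ of random books, the profit of seller $i$ is
$$J^i(s;S)=\E\Big[\sum_n\beta_n\int\!\!\int_0^1(l-\psi_n(U_n))\1_{\{t_n^{S_n}(l,\theta)\le U_n\}}d\theta\,ds_n(l)-\Phi(\omega^0,\omega^i,z)\Big],$$
where $z_n=\int\!\int_0^1\1_{\{t_n^{S_n}(l,\theta)\le U_n\}}d\theta\,ds_n(l)$.

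\begin{defn}
A mean-field equilibrium is a pair $(S,s)$ such that $s$ maximizes $J^1(\cdot\,;S)$ over $\F^1$-adapted schedules, and $S_n=\E[s_n|\cF^0_n]$ for all $n$. We identify two books if they agree a.s.\ on $\{\beta_n>0\}$ for each $n$.
\end{defn}

In the $N$-seller game each seller has weight $1/N$, and the book is $S^N=\frac1N\sum_is^i$. The sellers may know more than the public. Let $\{\cD_n\}$ be any filtration with $\cE^0_n\subset\cD_n\subset\bigvee_{j\le N}\cE^j_n$, such that $\cE^1_n,\dots,\cE^N_n$ are conditionally independent given $\cD_n$. Put
$$\cH_n=\cD_n\vee\cU_n,\qquad\G^i=\{\cD_n\vee\cF^i_n\}_{n\ge1}.$$
The two extreme choices give private information and full information. With $\cD_n=\cE^0_n\vee\bigvee_{j\le N}\cE^j_{n-1}$, everything is disclosed after each trade.

\begin{defn}
A profile $(s^1,\dots,s^N)$, with $s^i$ adapted to $\G^i$, is an (open-loop) $\e$-Nash equilibrium if, for every $i$ and every $\G^i$-adapted schedule $s$,
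$$J^i\big(s;S^N+\tfrac1N(s-s^i)\big)\le J^i(s^i;S^N)+\e .$$
\end{defn}

If we fix $(\omega^j,\zeta^j)_{j\ne i}$, a process adapted to $\bigvee_{j\le N}\F^j$ becomes $\F^i$-adapted. By Fubini's theorem, Assumption \ref{A2}-(i) extends to such processes, and so does optimality against an $\F^0$-adapted book. We refer to this argument as {\it freezing}.

\section{Price priority in threshold variables (static case)}

In this section we fix $n$ and $\omega$, and drop them from the notation. Let $\M$ be the compact space of probability measures on $[0,1]$, whose elements we call {\it plans}. We identify a plan with its distribution function $y(u)=y([0,u])$. It describes the thresholds of a seller's shares, and mass at $1$ stands for shares that are not offered. Recall that $\int_0^1|y-y'|du$ is the $1$-Wasserstein distance.

For a schedule $s$ and a book $S$, let $y[s,S]$ be the image of $d\theta\,ds(l)$ under $t^S$, with the remaining mass placed at $1$. The seller then sells $y[s,S](U)$ shares. We call $y[S,S]$ the {\it volume curve} of $S$.

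Let $\M_c$ be the set of plans that are continuous on $[0,1)$. Atoms at $0$ and $1$ are allowed. For $Y\in\M_c$ we define the price, the net price and the expected gain of a share with threshold $u$:
$$P^Y=a-\f(Y),\qquad\Pi^Y=\alpha-\f(Y),\qquad R^Y(u)=(1-u)\Pi^Y(u),\quad R^Y(1)=0 .$$
By (\ref{basic}), $R^Y$ is continuous on $[0,1]$ and $|R^Y|\le3L$. Both $P^Y$ and $\Pi^Y$ tend to $\infty$ as $u\uparrow1$.

\begin{lem}\label{geom}
Let $S$ be a book with volume curve $Y$, and let $P=P^Y$.

(i) For $u<1$, $(P(u),Y(u))$ is the unique point $(l,x)$ with $S(l-)\le x\le S(l)$ and $l+\f(x)=a(u)$. The functions $P,Y$ are continuous and non-decreasing on $[0,1)$, and they determine $S$.

(ii) The expected gain of a schedule $s$ against $S$ is $\int R^Ydy[s,S]$.

(iii) Let $S'$ be a book with volume curve $Y'$ and $\|S-S'\|_\infty\le\delta$. Then $\|Y-Y'\|_\infty\le\delta$, $\int_0^1|y[s,S]-y[s,S']|du\le C\delta$, and the expected gains of $s$ against $S$ and $S'$ differ by at most $C\delta$.
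\end{lem}

\begin{proof}
(i) The map $(l,x)\mapsto l+\f(x)$ is an increasing homeomorphism from the completed graph $\{(l,x):l\ge a(0),\,S(l-)\le x\le S(l)\}$ onto $[a(0),\infty)$. By (\ref{thr}), the shares with threshold at most $u$ are those lying on the graph up to the preimage of $a(u)$. Their mass is the ordinate of that point. This gives (i), and also $P(t^S(l,\theta))=l$.

(ii) A share with price $l$ and threshold $t$ has expected gain $l(1-t)-\int_t^1\psi\,dv$. Since $l=P(t)$, this equals $R^Y(t)$.

(iii) Let $t=F(l+x)$ with $x\in[0,L]$. By (\ref{basic}), $0<dt/dx\le(1-t)/\gamma$. The derivative of the share's gain in $x$ is $(\psi(t)-l)dt/dx$. It is bounded by $3L/\gamma$, because $|l|\le|a(t)|+L$. Replacing $S$ by $S'$ in (\ref{thr}) moves $x$ by at most $L\delta$, which proves the last two claims. If $Y'(u)>Y(u)$, then $l':=P^{Y'}(u)<P(u)$, and so $Y'(u)\le S'(l')\le S(P(u)-)+\delta\le Y(u)+\delta$. The other case is symmetric.
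\end{proof}

\begin{lem}[Monotonicity]\label{mono}
For $Y,Y'\in\M_c$,
$$\int_{[0,1]}(R^Y-R^{Y'})\,d(Y-Y')\le-\frac\gamma2\int_0^1(Y-Y')^2du .$$
\end{lem}

\begin{proof}
Put $D=Y-Y'$. Then $R^Y-R^{Y'}=-HD$, where
$$H(u)=(1-u)\int_0^1\f'\big(rY(u)+(1-r)Y'(u)\big)dr .$$
The last integral is continuous, non-increasing in $u$, and at least $\gamma$. Hence $dH\le-\gamma\,du$, and $H(1-)=0$. Separating the atom at $0$ and integrating by parts, we see that the left side equals
$$-H(0)D(0)^2-\frac12\int_{(0,1)}H\,d(D^2)=-\frac12H(0)D(0)^2+\frac12\int_{(0,1)}D^2dH .$$
The claim follows.
\end{proof}

For $Y\in\M_c$, let $\widehat R^Y$ be the least concave majorant of $R^Y$ on $[0,1]$. Put $\widehat\Pi^Y=\widehat R^Y/(1-u)$ and $O^Y=\{\widehat R^Y>R^Y\}$. The set $O^Y$ is open in $(0,1)$, and $\widehat R^Y$ is affine on the closure of each of its components. We fix the constant $c=e^{-(L+1)/\gamma}$, and note that $c\le\gamma$.

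\begin{lem}\label{env}
$\widehat\Pi^Y$ is a concave function of $r=1/(1-u)$, and $\widehat\Pi^Y(u)+c\log(1-u)$ is non-decreasing on $[0,1)$.
\end{lem}

\begin{proof}
Division by $1-u$ maps the affine functions of $u$ onto the affine functions of $r$, and preserves order. So, in the variable $r\ge1$, $\widehat\Pi^Y$ is the infimum of the affine majorants of $\Pi^Y$. Let $M=1/c$. By Assumption \ref{A1},
$$\Pi^Y(Mr)-\Pi^Y(r)\ge\gamma\log M-L=1 .$$
Thus, if $g$ is an affine majorant, so is $g(M\cdot)-1$. It follows that $\widehat\Pi^Y(Mr)\ge\widehat\Pi^Y(r)+1$. By concavity the right derivative at $r$ is at least $1/((M-1)r)\ge c/r$.
\end{proof}

The atoms of a book correspond to the intervals on which $P^Y$ is constant. We call the union $Z$ of their interiors the {\it tie set}, and put $\chi(u)=\operatorname{dist}(u,[0,1]\setminus Z)$.

\begin{lem}\label{ties}
Let $Y$ be the volume curve of a book with tie set $Z$.

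(i) $R^Y$ is convex on the closure of each component of $Z$.

(ii) $\widehat R^Y-R^Y\ge\frac c2\chi$. In particular $Z\subset O^Y$.

(iii) $\int\chi\,dY'\le\frac L\gamma\int\chi\,dY$ for the volume curve $Y'$ of any book.
\end{lem}

\begin{proof}
Let $(u^-,u^+)$ be a component of $Z$. On it $(R^Y)'=\psi-P^Y$ is non-decreasing, which gives (i). Also $\Pi^Y=P^Y-\bar\psi$ is non-increasing there, so $\Pi^Y(u)\le\widehat\Pi^Y(u^-)$. By Lemma \ref{env},
$$(\widehat R^Y-R^Y)(u)\ge c(1-u)\log\frac{1-u^-}{1-u}\ge c\,\frac{(1-u)(u-u^-)}{1-u^-}\ge\frac c2\min(u-u^-,1-u).$$
This gives (ii). Finally, $P^{Y'}$ is non-decreasing, so on $Z$ we have $\gamma\,dY'\le d\f(Y')\le da=d\f(Y)\le L\,dY$.
\end{proof}

\section{A relaxed mean-field game}

We now let the sellers choose plans directly. For a sequence $y=\{y_n\}$ of random plans and a bounded sequence $f=\{f_n\}$ of random functions on $[0,1]$, define
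$$\langle f,y\rangle=\E\sum_n\beta_n\int f_n\,dy_n,\qquad\sC^i(y)=\E\,\Phi\big(\omega^0,\omega^i,\{y_n(U_n)\}_n\big),$$
and $I^i(y;Y)=\langle R^Y,y\rangle-\sC^i(y)$. The variable $U_n$ is independent of $\bigvee_j\cF^j_n$. So for processes adapted to $\bigvee_{j\le N}\F^j$, Lemma \ref{geom}-(ii) and Assumption \ref{A2}-(i) give
\begin{gather}
J^i(s;S)=I^i(y[s,S];y[S,S]),\label{JI}\\
|\sC^i(y)-\sC^i(y')|\le\Lambda\,\E\sum_n\beta_n\int_0^1|y_n-y_n'|du .\label{Lip}
\end{gather}

Let $\sY$ be the set of $\F^1$-adapted plans. We write $\sC=\sC^1$, $I=I^1$ and $\bar y_n=\E[y_n|\cF^0_n]$. Let $\sY_c$ consist of those $y\in\sY$ with $\bar y_n\in\M_c$ for all $n$. For $h>0$ put
$$y^h(u)=\int_0^1y(u+h\theta)d\theta,\qquad\text{where } y=1\text{ on }[1,\infty).$$
This operation moves mass to the left by at most $h$. It commutes with $y\mapsto\bar y$, and maps $\sY$ into $\sY_c$.

\begin{lem}\label{compact}
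Identify $y\in\sY$ with its conditional law given $\omega'=(\omega^0,U,\omega^1)$. Then $\sY$ is convex, and it is compact in a topology for which $\sC$ and $\langle f,\cdot\rangle$ are affine and continuous. Here $f$ is any bounded $\F^0$-adapted sequence of continuous functions.
\end{lem}

\begin{proof}
We use the compactness of Young measures (see \cite{Val}). Since $\M^\N$ is a compact metric space, the probability kernels $\pi(\omega',dy)$ into $\M^\N$ form a compact set for the weakest topology that makes $\pi\mapsto\E\int g(\omega',y)\pi(\omega',dy)$ continuous whenever $g$ is measurable, continuous in $y$, and $\E\sup_y|g|<\infty$.

Call $\pi$ causal if, for every $n$, its marginal on $\M^n$ has an $\cE_n\vee\cU_n$-measurable version. Equivalently, $\E[(\xi-\E[\xi|\cE_n\vee\cU_n])\int g\,d\pi]=0$ for all bounded $\xi(\omega')$ and all $g\in C(\M^n)$. Hence the causal kernels form a closed convex set. The kernel of any $y\in\sY$ is causal. Conversely, a causal kernel is realized by drawing each $y_n$ from its conditional law given $y_1,\dots,y_{n-1}$, using independent uniform variables extracted from $\zeta^1$.

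Both functionals are affine in $\pi$, and $\langle f,\cdot\rangle$ is continuous by definition. To treat $\sC$, fix $k\in\N$ and $\theta\in[0,1)^k$. Put $z^\theta_n=k^{-1}\lfloor k\,y_n^{1/k}(U_n)+\theta_n\rfloor$ for $n\le k$, and $z_n^\theta=0$ for $n>k$. The function $g_k=\int\Phi(\omega^0,\omega^1,z^\theta)d\theta$ is a finite combination of values of $\Phi$ at grid points, with weights that are continuous in $y$. By Assumption \ref{A2}-(i), $|\E g_k-\sC(y)|\le\Lambda(2B_0/k+B_k)$ on $\sY$. So $\sC$ is a uniform limit of continuous functionals.
\end{proof}

\begin{prop}\label{relaxed}
There is $y^*\in\sY_c$, with mean $Y^*=\overline{y^*}$, such that $I(y;Y^*)\le I(y^*;Y^*)$ for all $y\in\sY$.
\end{prop}

\begin{proof}
{\it Step 1.} We find $y^*\in\sY$ such that
\begin{equation}\label{minty}
\langle R^{\bar y},\bar y-Y^*\rangle\le\sC(y)-\sC(y^*)\qquad\text{for all }y\in\sY_c .
\end{equation}
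For each $y$ this is a closed condition on $y^*$. By Lemma \ref{compact} it suffices to satisfy it for finitely many $y^1,\dots,y^m$. Let
$$M_{jk}=\langle R^{\bar y^j},\bar y^j-\bar y^k\rangle-\sC(y^j)+\sC(y^k).$$
By Lemma \ref{mono}, $M_{jk}+M_{kj}\le0$, so $p^\top Mp\le0$ for every probability vector $p$. By the minimax theorem there is a probability vector $p$ with $Mp\le0$. The mixture of the $y^k$ with weights $p_k$ satisfies the $m$ inequalities.

{\it Step 2.} We show that $Y^*$ has no atoms in $(0,1)$. Taking $y=(y^*)^h$ in (\ref{minty}) and using (\ref{Lip}), we get
\begin{equation}\label{hh}
\langle R^{(Y^*)^h},(Y^*)^h-Y^*\rangle\le\Lambda B_0h .
\end{equation}
Fix $(n,\omega)$, and write $Y=Y_n^*$ and $\Psi(x)=\int_0^x\f$. Then
$$\int R^{Y^h}d(Y^h-Y)=\int(1-u)\alpha\,d(Y^h-Y)+\int(1-u)\f(Y^h)dY-\int(1-u)\f(Y^h)dY^h .$$
Let $h\downarrow0$. The first term tends to $0$, since $(1-u)\alpha$ is continuous on $[0,1]$. By right continuity $Y^h\to Y$ pointwise, so the second term tends to $\int(1-u)\f(Y)dY$. The last integral equals
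$$\f(Y^h(0))Y^h(0)+\int_0^1\big[\Psi(Y^h(u))-\Psi(Y^h(0))\big]du,$$
which tends to $\f(Y(0))Y(0)+\int_{(0,1)}(1-u)\,d\Psi(Y)$. The limit of the whole expression is therefore
$$\sum_{0<u<1}(1-u)\int_{Y(u-)}^{Y(u)}\big[\f(Y(u))-\f(x)\big]dx\ \ge\ \frac\gamma2\sum_{0<u<1}(1-u)(\Delta Y(u))^2 .$$
By (\ref{hh}) and dominated convergence, $Y^*_n\in\M_c$ a.s.\ on $\{\beta_n>0\}$. On $\{\beta_n=0\}$, and on exceptional null sets in $\cF^0_n$, we reset $y_n^*$ to the unit mass at $1$. By (\ref{Lip}) this does not affect (\ref{minty}). Now $y^*\in\sY_c$.

{\it Step 3.} Let $y\in\sY_c$. Apply (\ref{minty}) to the mixture of $y$ and $y^*$ with weights $t$ and $1-t$, and divide by $t$. This gives
$$\langle R^{t\bar y+(1-t)Y^*},\bar y-Y^*\rangle\le\sC(y)-\sC(y^*).$$
Letting $t\downarrow0$ we obtain $I(y;Y^*)\le I(y^*;Y^*)$. For general $y\in\sY$, apply this to $y^h$ and let $h\downarrow0$, using (\ref{Lip}) and the continuity of $R^{Y^*}$.
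\end{proof}

From now on $P^*,\Pi^*,R^*$ denote the curves associated with $Y^*$. We do not yet know that $P^*$ is increasing, that is, that $Y^*$ comes from a book.

\section{The equilibrium density}

\subsection{Resampling a market order}

We shall use the following construction twice, so we give it for general $N$ and $\{\cD_n\}$. Let $y^i$ be $\G^i$-adapted plans. Suppose that $\frac1N\sum_i\E[y^i_k|\cH_k]$ has an $\M_c$-valued version $Y_k$ for every $k$, and write $R=R^Y$.

Fix a date $n$ and $\vt\in(0,1)$. For each component $(u^-,u^+)$ of $O^{Y_n}$ put
$$\sigma_\vt(u)=u^-+\vt(u^+-u^-),\qquad u\in[u^-,u^+),$$
and put $\sigma_\vt(u)=u$ elsewhere. This map is non-decreasing, right-continuous and $\cH_n$-measurable. Let $\Sigma_\vt:\Omega\to\Omega$ replace $U_n$ by $\sigma_\vt(U_n)$ and keep the other coordinates. Define
$$y_k^{i,\vt}=y^i_k\quad(k<n),\qquad y^{i,\vt}_n(u)=y^i_n(\sigma_\vt(u)),\qquad y_k^{i,\vt}=y^i_k\circ\Sigma_\vt\quad(k>n).$$
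These are $\G^i$-adapted plans, and $y_n^{i,\vt}$ has no mass in $O^{Y_n}$. For $k>n$ put $Y_k^\vt=Y_k\circ\Sigma_\vt$.

\begin{lem}\label{resample}
For $k>n$ and every bounded $\cH_k$-measurable random function $f$,
\begin{equation}\label{swap}
\frac1N\sum_i\int_0^1\E\Big[\beta_k\int f\,dy_k^{i,\vt}\Big]d\vt=\int_0^1\E\Big[\beta_k\int f\,dY_k^\vt\Big]d\vt .
\end{equation}
Moreover,
\begin{equation}\label{gain}
\frac1N\sum_i\int_0^1\big[I^i(y^{i,\vt};Y)-I^i(y^i;Y)\big]d\vt\ \ge\ \E\Big[\beta_n\int(\widehat R_n-R_n)dY_n\Big].
\end{equation}
\end{lem}

\begin{proof}
Let $\vt$ be uniform and independent of $\omega$, and write $\E'$ for the joint expectation. Condition on all coordinates except $U_n$, which fixes $O^{Y_n}$. Then $U_n$ and $\sigma_\vt(U_n)$ are either equal, or independent and uniform on the same component. Hence $(\omega,\Sigma_\vt\omega)$ is an exchangeable pair. Note also that $\Sigma_\vt$ does not change the market data.

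By exchangeability, $\E'[\beta_k\int f\,dy_k^{i,\vt}]=\E'[\beta_k\int(f\circ\Sigma_\vt)\,dy^i_k]$. Since $f\circ\Sigma_\vt$ is $\cH_k$-measurable, averaging over $i$ replaces $y_k^i$ by $Y_k$. Exchanging once more gives (\ref{swap}).

For (\ref{gain}) we compare the costs, and then the gains at each date. The sales under $y^{i,\vt}$ are the sales under $y^i$ composed with $\Sigma_\vt$. Hence $\int_0^1\sC^i(y^{i,\vt})d\vt=\sC^i(y^i)$. The gains before date $n$ do not change.

At date $n$, mass at $u\in(u^-,u^+)$ moves to $u^+$ if $\vt<(u-u^-)/(u^+-u^-)$, and to $u^-$ otherwise. Its mean position is still $u$, so its mean gain becomes $\widehat R_n(u)$. Averaging over $i$ produces the right side of (\ref{gain}).

At a date $k>n$, by (\ref{swap}) and exchangeability, the average change is
$$\E'\Big[\beta_k\int R^{Y_k}d(Y_k^\vt-Y_k)\Big]=-\frac12\,\E'\Big[\beta_k\int\big(R^{Y_k^\vt}-R^{Y_k}\big)d(Y_k^\vt-Y_k)\Big].$$
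This is non-negative by Lemma \ref{mono}.
\end{proof}

\subsection{Existence and shape}

For an $\F^0$-adapted sequence of plans $Y$, consider the mean-field control problem
\begin{equation}\label{V}
V(Y)=\inf\{\sC(y):y\in\sY,\ \bar y=Y\}.
\end{equation}
Its value is the least waiting cost at which the population can deliver the volumes $Y_n(U_n)$. By Lemma \ref{compact}, $V$ is convex. We can now prove the first main result.

\begin{thm}\label{main1}
Under Assumptions \ref{A1} and \ref{A2}, $Y^*$ is the volume curve of a mean-field equilibrium book $S^*$. For each $n$, a.s.\ on $\{\beta_n>0\}$, it has the following properties.

(i) $S^*_n$ has mass one, compact support, and a bounded density $\mu_n^*$.

(ii) Every $u\in\supp Y_n^*$ maximizes $v\mapsto R^*_n(v)-b(1-v)$ on $[0,1]$, for some $b\in[-\Lambda,\Lambda]$. On $\supp Y_n^*$, the net price $\Pi_n^*$ agrees with an increasing concave function of $1/(1-u)$.

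(iii) $R_n^*$ is absolutely continuous. With $m_n^*=-(R_n^*)'$ we have, for a.e.\ $u$,
\begin{align}
P^*_n(u)&=\frac1{1-u}\int_u^1\big(\psi_n(v)+m_n^*(v)\big)dv,\label{tail}\\
\mu_n^*(P_n^*(u))&=\frac1{\f_n'(Y_n^*(u))}\Big(\frac{(1-u)a_n'(u)}{P_n^*(u)-\psi_n(u)-m_n^*(u)}-1\Big).\label{dens}
\end{align}

Furthermore, $m^*$ is a subgradient of $V$ at $Y^*$. That is, for all $\F^0$-adapted $Y$,
\begin{equation}\label{subgr}
V(Y)\ge V(Y^*)+\E\sum_n\beta_n\int_0^1m_n^*(Y_n-Y_n^*)du .
\end{equation}
\end{thm}

\begin{proof}
Fix $n$. We work a.s.\ on $\{\beta_n>0\}$, and omit the index $n$.

{\it Step 1: the support.} For rational $v\in[0,1]$ consider the relatively open set $G_v=\{u:R^*(v)>R^*(u)+\Lambda|v-u|\}$. Move the mass that $y_n^*$ has in $G_v$ to $v$. By (\ref{Lip}), this raises $I(\cdot\,;Y^*)$ by at least
$$\E\Big[\beta\int_{G_v}\big(R^*(v)-R^*(u)-\Lambda|v-u|\big)dY^*(u)\Big].$$
By optimality, $Y^*$ does not charge $G_v$. Hence
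\begin{equation}\label{cone}
R^*(v)\le R^*(u)+\Lambda|v-u|,\qquad u\in\supp Y^*,\ v\in[0,1].
\end{equation}
If $Y^*(0)>0$, then $R^*(0)<\alpha(0)\le-\Lambda$, which contradicts (\ref{cone}) with $u=0$ and $v=1$. If $1\in\supp Y^*$, then (\ref{cone}) gives $\Pi^*\le\Lambda$, which is false. So $Y^*(0)=0$, and $\supp Y^*$ is a compact subset of $[0,1)$.

Next apply Lemma \ref{resample} with $N=1$, $\cD_k=\cE^0_k$ and $y^1=y^*$. The left side of (\ref{gain}) is non-positive by optimality. Hence $Y^*$ does not charge $O=O^{Y^*}$.

{\it Step 2: the book.} Consider $\Pi^*(u)+c\log(1-u)$. By Lemma \ref{env} it is non-decreasing on $[0,1)\setminus O$. On the closure in $[0,1)$ of a component of $O$, the function $Y^*$ is constant, so it is non-decreasing there too, by Assumption \ref{A1}-(iii) and $c\le\gamma$. It is therefore non-decreasing on $[0,1)$. Since $P^*=\Pi^*+\bar\psi=a-\f(Y^*)$, we obtain
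\begin{equation}\label{bilip}
c\,du\le dP^*\le a'du,\qquad\gamma\,dY^*\le a'du .
\end{equation}
Thus $P^*$ is a locally bi-Lipschitz map of $[0,1)$ onto $[a(0),\infty)$. Define $S^*=Y^*\circ(P^*)^{-1}$ and $s^*=y^*\circ(P^*)^{-1}$, both extended by $0$ to the left. They vanish at $a(0)$ because $Y^*(0)=0$. By (\ref{thr}), $t^{S^*}(l,\theta)=(P^*)^{-1}(l)$. Hence $y[S^*,S^*]=Y^*$ and $y[s^*,S^*]=y^*$. Clearly $\E[s^*_n|\cF^0_n]=S^*_n$. By (\ref{JI}) and Proposition \ref{relaxed}, $(S^*,s^*)$ is a mean-field equilibrium. Step 1 and (\ref{bilip}) give (i).

{\it Step 3: the shape.} The second claim of (ii) follows from $\supp Y^*\cap O=\emptyset$ and Lemma \ref{env}. For the first, let $u\in\supp Y^*$ with $u>0$. Then $R^*$ has an affine majorant that touches it at $u$. Truncate its slope to $[-\Lambda,\Lambda]$, keeping its value at $u$. On one side of $u$ this raises the line, and on the other side (\ref{cone}) applies. So the new line is still a majorant, and we take $-b$ to be its slope. If $u=0$, then (\ref{cone}) allows $b=-\Lambda$.

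{\it Step 4: the formulas.} We have $R^*=(1-u)P^*-\int_u^1\psi\,dv$, and so
$$m^*=P^*-\psi-(1-u)(P^*)'.$$
Since $(P^*)'\ge0$ and $\int_0^1(1-u)(P^*)'du=\int_0^1(P^*-P^*(0))du$, we get $\int_0^1|m^*|du\le C$. Hence $R^*(u)=\int_u^1m^*dv$, which is (\ref{tail}). Formula (\ref{dens}) follows from $\mu^*(P^*)=(Y^*)'/(P^*)'$ and $\f'(Y^*)(Y^*)'=a'-(P^*)'$.

Finally, Proposition \ref{relaxed} says that $\sC(y)\ge\sC(y^*)+\langle R^*,\bar y-Y^*\rangle$ for all $y\in\sY$. In particular $V(Y^*)=\sC(y^*)$. Since $\int R^*dY=\int_0^1m^*Y\,du$ for every plan $Y$, we obtain (\ref{subgr}).
\end{proof}

\begin{rem}
Property (ii) says that every order in the book would be optimal for a one-period seller with some reservation value $b$. Nothing more can be said about a single book. Indeed, take a one-period market with deterministic data satisfying Assumption \ref{A1} and $\alpha_1(0)\le-\Lambda$. Let $S$ be an atomless book of mass one whose volume curve $Y$ has the first property in (ii), and let $b(u)$ be the least admissible value of $b$ at $u$. Give each seller a type $u$ with law $Y$ and the cost $\Phi=\beta_1b(u)z_1$. It is then optimal for her to offer her unit at $P^Y(u)$, so $S$ is an equilibrium book. \qed
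\end{rem}

\section{Convergence of Nash equilibria and uniqueness}

We need two more lemmas. The first is a standard estimate for empirical processes.

\begin{lem}\label{dkw}
If $f^1,\dots,f^N:\R\to[0,1]$ are independent random non-decreasing right-continuous functions, then $\E\|\frac1N\sum_i(f^i-\E f^i)\|_\infty\le4N^{-1/2}$.
\end{lem}

\begin{proof}
Given the $f^i$, draw independent $\xi^i\in[-\infty,\infty]$ with distribution functions $f^i$. By Jensen's inequality and symmetrization, the left side is at most $\frac2N\E\sup_x|\sum_i\epsilon_i\1_{\{\xi^i\le x\}}|$, where the $\epsilon_i$ are independent signs. Given the $\xi^i$, the supremum is at most the maximal modulus of a simple random walk with $N$ steps. Its mean is at most $2\sqrt N$, by Doob's inequality.
\end{proof}

The second lemma bounds what a seller loses by being unable to choose thresholds inside a tie.

\begin{lem}\label{replicate}
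Let $S$ be an $\{\cH_k\}$-adapted book with volume curve $Y$, and let $\chi_k$ be as in Lemma \ref{ties}. Let $y$ be a $\G^i$-adapted plan and $n\ge1$. Suppose that $y_k=y[s_k,S_k]$ for $k<n$, where $s$ is a $\G^i$-adapted schedule. Then, with the supremum taken over $\G^i$-adapted schedules,
$$\sup_{s'}J^i(s';S)\ge I^i(y;Y)-2\Lambda\,\E\sum_{k\ge n}\beta_k\int\chi_k\,dy_k .$$
\end{lem}

\begin{proof}
For $k\ge n$, split the mass at each point $u$ of a component $(u^-,u^+)$ of the tie set between $u^-$ and $u^+$, preserving its mean. By Lemma \ref{ties}-(i) the gain does not fall. The mean distance moved is $2(u-u^-)(u^+-u)/(u^+-u^-)\le2\chi_k(u)$. By (\ref{Lip}), the new plan $y'$ has $I^i(y';Y)$ at least equal to the right side above.

Now let $\delta\in(0,1)$. Keep $s_k$ for $k<n$. For $k\ge n$ write $P=P^{Y_k}$. Offer the mass that $y_k'$ has at $u<1$ at the price $P(u)-\delta(P(u)-a_k(0))$ if $u$ is the left end of a component of the tie set, and at $P(u)+\delta$ otherwise. These prices exceed $a_k(0)$. In the first case $u$ is the least point of $P^{-1}(P(u))$, and in the second it is the greatest. Since $P(t^{S_k}_k(l,\theta))=l$, the resulting thresholds tend to $u$ as $\delta\downarrow0$. By (\ref{JI}), (\ref{Lip}) and dominated convergence, the profit tends to $I^i(y';Y)$.
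\end{proof}

We come to the second main result. Put
$$\Gamma=1+\frac2c\max\Big(1,\frac{2\Lambda L}\gamma\Big),\qquad\|f\|^2=\E\sum_n\beta_n\int_0^1f_n(u)^2du .$$

\begin{thm}\label{main2}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider any $N$, any $\{\cD_n\}$ as in \S2, and any $\e$-Nash equilibrium, $\e\ge0$. Let $Y^N$ and $P^N$ be the volume and price curves of its book. Then
\begin{equation}\label{rate}
\|Y^N-Y^*\|^2+\|P^N-P^*\|^2\le C\inf_{n\ge0}\Gamma^n\big(\e+N^{-1/2}+B_n\big).
\end{equation}
If the expected books $\E[S^N_n|\cH_n]$ have no atoms, the right side may be replaced by $C(\e+N^{-1/2})$.
\end{thm}

\begin{proof}
{\it Step 1: the expected book.} Let $S_n=\E[S_n^N|\cH_n]$, chosen to be a book for every $\omega$. Let $Y$, $R$, $\chi$ be its curves, and put $y^i=y[s^i,S]$. Since $y[s,S]$ is affine in $s$, we have $Y_n=\frac1N\sum_i\E[y^i_n|\cH_n]$.

The schedules $s^i_n$ are conditionally independent given $\cH_n$, so Lemma \ref{dkw} gives
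\begin{equation}\label{conc}
\E\big[\|S_n^N-S_n\|_\infty\,\big|\,\cH_n\big]\le4N^{-1/2}.
\end{equation}
A single deviation moves the book by at most $1/N$. By Lemma \ref{geom}-(iii), (\ref{JI}) and (\ref{Lip}), the Nash property therefore implies
\begin{equation}\label{eta}
\sup_sJ^i(s;S)\le I^i(y^i;Y)+\eta,\qquad\eta:=\e+CN^{-1/2},
\end{equation}
for every $i$, where the supremum is over $\G^i$-adapted schedules.

{\it Step 2: ties are small.} Put $A_n=\E[\beta_n\int\chi_n\,dY_n]$ and $T_n=\sum_{k>n}A_k$, so that $T_n\le B_n$. Resample the plans $y^i$ at date $n$. By Lemma \ref{ties}-(ii), $y_n^{i,\vt}$ has no mass in the tie set. Lemma \ref{replicate} and (\ref{eta}) give
$$I^i(y^{i,\vt};Y)-I^i(y^i;Y)\le\eta+2\Lambda\,\E\sum_{k>n}\beta_k\int\chi_k\,dy_k^{i,\vt}.$$
Average over $i$ and $\vt$. By (\ref{gain}) and Lemma \ref{ties}-(ii), the left side is at least $\frac c2A_n$. On the right, (\ref{swap}) replaces $y_k^{i,\vt}$ by $Y_k^\vt$. This is the volume curve of the book $S_k\circ\Sigma_\vt$, so Lemma \ref{ties}-(iii) applies. We obtain
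$$\frac c2A_n\le\eta+\frac{2\Lambda L}\gamma T_n .$$
Consequently $\eta+T_{n-1}\le\Gamma(\eta+T_n)$, and by iteration
\begin{equation}\label{T0}
\eta+T_0\le\inf_{n\ge0}\Gamma^n(\eta+B_n).
\end{equation}
If $S$ has no atoms, then $T_0=0$.

{\it Step 3: comparison with $Y^*$.} Let $y^{*,i}$ be the copy of $y^*$ that uses $(\omega^i,\zeta^i)$, and put $W=\frac1N\sum_iy^{*,i}$. Lemma \ref{replicate} with $n=1$, together with (\ref{eta}), gives
$$I^i(y^{*,i};Y)\le I^i(y^i;Y)+\eta+2\Lambda\langle\chi,y^{*,i}\rangle .$$
Proposition \ref{relaxed} and freezing give $I^i(y^i;Y^*)\le I^i(y^{*,i};Y^*)$. When we add these two inequalities the costs cancel. Since $R_n-R_n^*$ is $\cH_n$-measurable, averaging over $i$ yields
$$\langle R-R^*,W-Y\rangle\le\eta+2\Lambda\langle\chi,W\rangle .$$
The functions $R_n-R_n^*=(1-u)(\f_n(Y_n^*)-\f_n(Y_n))$ and $\chi_n$ are continuous, with total variation at most $3L$ and $1$. By Lemma \ref{dkw}, $\E[\|W_n-Y_n^*\|_\infty|\cF^0_n]\le4N^{-1/2}$. Integrating by parts, we may thus replace $W$ by $Y^*$ at a cost of $CN^{-1/2}$. By Lemmas \ref{mono} and \ref{ties}-(iii),
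\begin{equation}\label{YY}
\frac\gamma2\|Y-Y^*\|^2\le\langle R-R^*,Y^*-Y\rangle\le C(\eta+T_0).
\end{equation}
Finally, $\|Y^N-Y\|^2\le CN^{-1/2}$ by Lemma \ref{geom}-(iii) and (\ref{conc}), and $|P^N-P^*|\le L|Y^N-Y^*|$. With (\ref{T0}) and (\ref{YY}), this proves both claims.
\end{proof}

\begin{cor}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $(S,s)$ is a mean-field equilibrium, the copies of $s$ form a $CN^{-1/2}$-Nash equilibrium, for every $N$ and $\{\cD_n\}$.

(ii) $S^*$ is the only atomless mean-field equilibrium book. If $\Gamma^nB_n\to0$, it is the only mean-field equilibrium book, and the right side of (\ref{rate}) tends to $0$ as $\e+N^{-1/2}\to0$.

(iii) Let $\beta_n=e^{-\rho\tau_n}\1_{\{\tau_n\le T\}}$, where the arrival times $\tau_n$ have intensity at most $\bar\lambda$. Then $\Gamma^nB_n\to0$ if $T<\infty$ or $\rho>(\Gamma-1)\bar\lambda$. If $T<\infty$ and $\e\le1$, the right side of (\ref{rate}) is $O((\e+N^{-1/2})^{1-\delta})$ for every $\delta\in(0,1)$.
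\end{cor}

\begin{proof}
(i) The copies $s^i_n$ are conditionally independent given $\cF^0_n$, with mean $S_n$. By freezing, $s^i$ maximizes $J^i(\cdot\,;S)$ over $\G^i$-adapted schedules. Now apply Lemma \ref{dkw}, Lemma \ref{geom}-(iii) and (\ref{Lip}).

(ii) If $\Gamma^nB_n\to0$, then $\inf_n\Gamma^n(\eta+B_n)\to0$ as $\eta\to0$. Apply the preceding proof to the profile in (i), with $\cD_n=\cE^0_n$. Its expected book is $S$ for every $N$. Letting $N\to\infty$ in (\ref{YY}) shows, in either case, that $S$ has volume curve $Y^*$. By Lemma \ref{geom}-(i), $S=S^*$.

(iii) Comparison with a Poisson process gives $\E\beta_n\le(\bar\lambda/(\bar\lambda+\rho))^n$ and $\E\beta_n\le(\bar\lambda T)^n/n!$. This proves the first claim. If $T<\infty$, it also gives $B_n=O(\Gamma^{-n/\delta})$. In (\ref{rate}), choose the least $n$ with $\Gamma^{-n/\delta}\le\e+N^{-1/2}$.
\end{proof}

\begin{rem}
We do not claim that exact Nash equilibria exist for finite $N$. In related static games, pure ones often do not \cite{AMS,BB}. Theorem \ref{main2} does not cover closed-loop strategies that react to a rival's deviation. On an infinite horizon with weak discounting, we do not know whether there can be further equilibrium books with atoms. \qed
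\end{rem}

\section{A Final Remark}

It is proposed in \cite{MN} that the limit of the Bertrand game be described by the mean-field control problem of a representative seller. Under price priority it matters which control problem is meant.

Take one period, with $\beta_1=1$, $a(u)=-\log(1-u)$, $\f(x)=x$ and $\psi=\Phi=0$. Against an atomless book $S$, a share offered at $l$ earns $le^{-l-S(l)}$. Let
$$S^*(l)=2+\log l-l,\qquad l_*\le l\le1,$$
where $l_*\approx0.159$ is the zero of the right side in $(0,1)$, and let $S^*$ be constant on either side of this interval. Against this book a share earns $e^{-2}$ on $[l_*,1]$, and less elsewhere. By Corollary \ref{cor}, $S^*$ is the limit of all approximate Nash equilibria. Its frontier is $l_*$ and its density is $1/l-1$. But a representative seller who controls the whole book could offer everything at $l=1$ and earn $e^{-1}-e^{-2}>e^{-2}$. So the Nash limit does not in general maximize her profit.

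The control problem that does govern the limit is the cost minimization (\ref{V}). By (\ref{tail}) and (\ref{dens}), its subgradient $m^*$ determines both the frontier and the density of the book. It thus takes over the role of the expected utility function $U(x,q)$ of \cite{MWZ}, and is derived from the game instead of being postulated.

\end{document}
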